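# Which Models Learn Minimum Variance Features? Sharp Rates for Label Smoothing and Mixup

Claude

*Autonomous unpublished manuscript*

## Abstract

Chidambaram and Ge (2025) showed that binary linear classifiers trained with label smoothing or Mixup discard a high variance feature when a low variance one is available. We determine the size of this effect and extend it to multi-class and nonlinear models. Suppose the low variance feature predicts the label with mean squared error $\varepsilon^2$. For linear models with any number of classes and no tail assumptions beyond second moments, the weight on the high variance feature is $O(\varepsilon)$. It is $O(\varepsilon^2)$ if the two features are conditionally independent. Midpoint Mixup costs one extra logarithm, and all of these rates are attained. We then allow arbitrary nonlinear processing of each feature, under conditional independence and a mild continuity assumption. With two classes, $\mathrm{Beta}(a,a)$ Mixup reduces the influence of the high variance feature to $O(\varepsilon^{(2+2a)/(2+a)})$, and this exponent is optimal. On the mixed data, the same rate holds for unrestricted models and any number of classes. Label smoothing has no such nonlinear guarantee: on a simple spurious correlation task, the same ReLU architecture has test error tending to $0$ under label smoothing and to $1$ under Mixup.

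## 1 Introduction

Label smoothing (Szegedy et al., 2016) and Mixup (Zhang et al., 2018) both train a classifier against soft targets. A soft target penalizes logits that are too large as well as logits that are too small. It therefore favors features that vary little within a class.

Chidambaram and Ge (2025) formalized this for logistic regression on compactly supported binary data. They split the coordinates into a low variance block $L$ and a high variance block $H$. Their main theorems state that the minimizers of both losses satisfy $\|w_H\|=O(\|\Sigma_{YX,L}\|)$, where $\Sigma_{YX,L}$ is the covariance of $YX_L$. For nonlinear or multi-class models they relate the loss to the variance of the model output, which does not say which feature the model uses.

We ask how large the contribution of the high variance feature can be, and whether it remains small for nonlinear models. The second question is delicate, because a nonlinear model can remove the variance of a feature by saturating it.

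### 1.1 Main Contributions

Our findings can be stated in brief as follows.

> *For linear models, label smoothing and Mixup suppress high variance features at the same rates. For nonlinear models, Mixup still suppresses them, while label smoothing need not.*

Section 3.1 gives dimension-free bounds, with matching examples, for multi-class linear models under every combination of the two augmentations. These also identify when the rate stated by Chidambaram and Ge (2025) holds. Section 3.2 proves that nonlinear Mixup models discard the high variance feature and finds the optimal exponent. Section 4 separates Mixup from label smoothing for ReLU networks.

### 1.2 Related Work

**Label Smoothing.** Müller et al. (2019) observed that label smoothing tightens class clusters. Beck et al. (2026) prove that linear classifiers with a convex logit penalty, label smoothing included, point along Fisher's discriminant when the data are Gaussian or the loss is quadratic. They also treat an exactly noiseless feature and discuss a multi-class extension. For other data, they support approximate alignment by a local quadratic argument and by experiments.

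**Mixup.** Oh and Yun (2023) show that the linear Mixup minimizer has Fisher's direction for two Gaussian classes. Chidambaram et al. (2022) compute the unrestricted Mixup minimizer, and we use its description as a conditional average of mixed labels. Chidambaram et al. (2023) and Zou et al. (2023) analyze two-layer networks on multi-view data with a fixed mixing weight. The former also note the special role of the weight $1/2$, for which optimal logits can diverge. Verma et al. (2019) show that mixing hidden representations flattens the classes in representation space.

## 2 Preliminaries

**Notation.** The pair $(X,Y)$ takes values in $\mathbb R^d\times[k]$, where $k\ge2$, $\mathbb E\|X\|^2<\infty$ and $\pi_y=\Pr(Y=y)>0$. We write $X^{(y)}$ for a draw from class $y$, and draws from different classes are independent. The sets $L,H$ partition $[d]$, and subscripts restrict vectors, or the columns of matrices, to these sets. The norm $\|\cdot\|$ is the Euclidean or operator norm. The softmax is $\operatorname{sm}$ and the sigmoid is $\sigma$. A *$\delta$-minimizer* over a class of models is a member whose loss is within $\delta$ of the infimum. Throughout, $\delta\in[0,1]$.

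**Label smoothing and Mixup.** Draw two independent examples and an independent $\lambda\sim\mathcal D_\lambda$ in $[0,1]$. For $\alpha\in[0,1)$, put $T=(Y_1,Y_2,\lambda)$ and
$$Z=\lambda X_1+(1-\lambda)X_2,\qquad S=\lambda e_{Y_1}+(1-\lambda)e_{Y_2},\qquad Q=(1-\alpha)S+\tfrac{\alpha}{k}\mathbf 1 .$$
A model $g$ with values in the probability simplex has loss
$$\ell(g)=-\mathbb E\sum_{i=1}^k Q_i\log g^i(Z).$$
Label smoothing is the case $\lambda\in\{0,1\}$, and Mixup is the case $\alpha=0$. Symmetrizing $\mathcal D_\lambda$ about $1/2$ does not change $\ell$, so we take it to be symmetric.

**Types of augmentation.** An augmentation is *regular* if $\alpha>0$ or $\Pr(\lambda\notin\{0,\frac12,1\})>0$. It is of *midpoint type* if it is not regular and $\Pr(\lambda=\frac12)>0$. The only remaining case is the ordinary cross-entropy, which we exclude.

## 3 Main Theoretical Results

Complete proofs appear in Appendix A. The following assumption is in force throughout this section.

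**Assumption 3.1 (Low variance feature).** For some $\varepsilon\in(0,\frac12]$ and some affine map $U$, we have $\mathbb E\|U(X_L)-e_Y\|^2\le\varepsilon^2$.

For labels $\pm1$, projecting onto $\mathbb E[YX_L]$ achieves error at most $\|\Sigma_{YX,L}\|/\|\mathbb E[YX_L]\|^2$. Thus $\varepsilon^2$ plays the role of the variance in Chidambaram and Ge (2025).

### 3.1 Linear Multi-Class Classification

A linear model is $g(x)=\operatorname{sm}(Wx+b)$, normalized so that $\mathbf 1^\top W=0$ and $\mathbf 1^\top b=0$. We require that the fluctuations of $X_H$ cannot be cancelled linearly using $X_L$.

**Assumption 3.2 (High variance feature).** Let $m_y(v)=\inf_{u,t}\mathbb E|v^\top X^{(y)}_H+u^\top X^{(y)}_L+t|$. There is $m>0$ such that $m_i(v)+m_j(v)\ge m\|v\|$ for all $v$ and all $i\ne j$.

For example, take balanced, centered binary data whose two features are independent given $Y$. If the support has diameter $D$, the condition $\Sigma_{YX,H}\succ\rho I$ of Chidambaram and Ge (2025) gives $m=2\rho/D$.

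Set $R=\max_y\|\mathbb EX_H^{(y)}-\mathbb EX_H\|$. Let $\Lambda=1$ for regular augmentations and $\Lambda=\log(1/\varepsilon)$ for those of midpoint type. In this subsection, the constants $c,C>0$ depend only on $k$, $(\pi_y)$, $\alpha$ and $\mathcal D_\lambda$.

**Theorem 3.3.** Under Assumption 3.2, every $\delta$-minimizer over linear models satisfies
$$\|W_H\|\le C\,\frac{\Lambda\varepsilon+\sqrt\delta}{m}.\tag{3.1}$$
If $X_L$ and $X_H$ are independent given $Y$, then also
$$\|W_H\|\le C\left(\frac{\Lambda R\varepsilon^2}{m^2}+\frac{\sqrt\delta}{m}\right).\tag{3.2}$$
For balanced classes with $\mathbb EX=0$, the same bounds hold for models without an intercept.

**Proof Sketch.** On linear models, the loss equals a constant plus a divergence from a fixed target. This divergence dominates a Huber function of the logit fluctuations, which gives (3.1). For (3.2), we replace $Z_H$ by its conditional mean and then estimate that mean from $Z_L$. The first step gains order $m^2\|W_H\|^2$, while the second costs order $\Lambda R\varepsilon^2\|W_H\|$.

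Both rates are attained, and Assumption 3.2 cannot be replaced by a condition on $X_H$ alone.

**Proposition 3.4.** Fix the class probabilities and the augmentation. For every small enough $\varepsilon$, each of the following holds for some distribution and its unique linear minimizer.

1. The support is compact, $m\ge c$, and $\|W_H\|\ge c\Lambda\varepsilon$.
2. The features are independent given $Y$, $m\ge c$, $R$ is any prescribed number in $(0,1/\varepsilon]$, and $\|W_H\|\ge c\Lambda R\varepsilon^2$.
3. The support is compact, $\operatorname{Cov}(X_L^{(y)})\preceq\varepsilon^2I$ and $\operatorname{Cov}(X_H^{(y)})\succeq I$ for all $y$, and $\|W_H\|\ge c\Lambda$.

Rescaling $X_H$ in the first two examples shows that the dependence on $m$ is optimal as well.

### 3.2 Nonlinear Classification

We now consider standard Mixup, with $\alpha=0$ and $\mathcal D_\lambda=\mathrm{Beta}(a,a)$. Define
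$$\theta=\frac{2+2a}{2+a}\in(1,2).$$
Uniform mixing gives $\theta=4/3$. Let $\nu_{ij}^\lambda$ be the law of $Z_H$ given $T=(i,j,\lambda)$, and let $\nu_i=\nu^1_{ij}$ be the law of $X_H^{(i)}$.

A nonlinear map can destroy variance, so we need a different notion of a noisy feature. We ask that $Z_H$ not reveal $\lambda$ too precisely.

**Assumption 3.5.** The features $X_L$ and $X_H$ are independent given $Y$. For some $K\ge1$, we have $\mathrm{TV}(\nu_{ij}^\lambda,\nu_{ij}^{\lambda'})\le K|\lambda-\lambda'|$ for all $i,j,\lambda,\lambda'$.

The second condition holds for nondegenerate Gaussians and for compactly supported densities of bounded variation (Lemma A.3). In particular, $X_H$ may separate the classes perfectly and with a large margin.

**Definition 3.6 (Two-branch models and influence).** A *two-branch model* is $g(x)=\operatorname{sm}(f_L(x_L)+f_H(x_H))$, where $f_L,f_H$ are arbitrary measurable maps into $\mathbb R^k$. Put $v_{ij}=f_H^i-f_H^j$. The *influence* $I_\eta(g)$ of the high variance feature is the least $B\ge0$ such that
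$$\Pr\big(|v_{ij}(X_H^{(i)})-v_{ij}(X_H^{(j)})|>B\big)\le\eta\quad\text{for all }i\ne j.$$

Influence is the nonlinear counterpart of $\|W_H\|$. It bounds the change in the log-odds of $i$ against $j$ when the high variance feature is swapped between these classes. The bound holds for every $x_L$, so it covers inputs far from the training support.

**Theorem 3.7.** Let Assumption 3.5 hold, let $\eta\in(0,\frac12)$, and let $g$ be a $\delta$-minimizer over two-branch models. For a constant $C$ depending only on $k,(\pi_y),a,K,\eta$,
$$I_\eta(g)\le C\big(\varepsilon^{\theta}+\sqrt\delta\big)\quad\text{if }k=2,\tag{3.3}$$
$$I_\eta(g)\le C\Big(\sqrt{\varepsilon^{\theta}\log(1/\varepsilon)}+\sqrt\delta\Big)\quad\text{for every }k.\tag{3.4}$$

**Proof Sketch.** A small loss forces $v_{ij}$ to be nearly constant under $\nu_{ij}^\lambda$ for most $\lambda$. Nearby laws overlap, so the constants must agree along the whole path from class $i$ to class $j$. This gives (3.4). For (3.3), we test optimality against a clipped copy of $v_{12}$ and bound the resulting error with the next theorem.

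The loss does not constrain an unrestricted model off the support of $Z$, so a guarantee of this kind needs some structure. On the mixed data, none is needed. Let $\bar g(z_L)=\mathbb E[S\mid Z_L=z_L]$.

**Theorem 3.8.** Under Assumption 3.5, every $\delta$-minimizer $g$ over all measurable models satisfies
$$\mathbb E\|g(Z)-\bar g(Z_L)\|_1\le C(K\varepsilon^2+\varepsilon^\theta)+\sqrt{2\delta}.$$
In contrast, every function $\tilde g$ of the high variance feature satisfies
$$\mathbb E\|g(Z)-\tilde g(Z_H)\|_1\ge c/K-\sqrt k\,\varepsilon-\sqrt{2\delta}.$$
Here $c,C>0$ depend only on $k,(\pi_y),a$.

**Proof Sketch.** Given $Z_L$, the high variance feature can help in two ways. It can refine the estimate of $\lambda$, which is worth $K\varepsilon^2$. It can also distinguish a same-class mixture from a cross-class mixture with $\lambda$ near $0$ or $1$, which is worth $\varepsilon^\theta$.

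The second effect does occur, so the linear rate $\varepsilon^2$ fails for nonlinear models.

**Proposition 3.9.** For every $a>0$ there are $c,\eta>0$ such that the following holds for all small $\varepsilon$. Some balanced binary distribution on $[0,1]\times[0,3]$ satisfies Assumptions 3.1 and 3.5, with $K$ an absolute constant, and has these two properties.

1. The unrestricted minimizer is at $L^1$ distance at least $c\varepsilon^\theta$ from every function of $Z_L$.
2. Every $\delta$-minimizer over two-branch models with $\sqrt\delta\le c\varepsilon^\theta$ has $I_\eta(g)\ge c\varepsilon^\theta$.

**Comparisons to existing results.** Theorem 3.3 builds on the Jensen gap argument of Chidambaram and Ge (2025). It removes their restrictions to two classes, compact support and exact minimizers, and it makes the dependence on the features explicit.

It also settles their rate. Their proof compares a loss gap of order $\|w_H\|^2$ with one of order $\|\Sigma_{YX,L}\|$, which yields the square root of the stated bound. For two balanced classes, examples 1 and 3 of Proposition 3.4 satisfy their hypotheses. So the stated rate does not hold uniformly under those hypotheses, and $w_H$ need not even tend to zero. Bound (3.2) establishes that rate for conditionally independent features and regular augmentations.

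For Gaussian data, rates can be read off from the Fisher direction found by Oh and Yun (2023) and Beck et al. (2026). Example 2 is a version of their calculation, whereas our upper bounds need no distributional form. We know of no earlier counterpart to Theorems 3.7 and 3.8.

## 4 Low Variance Spurious Correlations

We apply the theory to the planar example of Chidambaram and Ge (2025, Appendix C.1). The label $Y$ is uniform on $\{\pm1\}$, $X_L=Y/10$, and $YX_H$ is uniform on $[1,10]$ given $Y$. At test time we reverse the sign of $X_L$, so that only $X_H$ remains reliable.

By Theorem 3.3, linear minimizers ignore $X_H$ under both label smoothing and Mixup. Now consider the ReLU network with logit
$$F_\vartheta(x)=\sum_{l=1}^n a_l(w_lx_L+b_l)_++\sum_{l=1}^n a'_l(w'_lx_H+b'_l)_+ ,$$
where $\vartheta$ collects all the parameters.

**Proposition 4.1.** Let $\vartheta$ be any global minimizer of $\ell+\frac\beta2\|\vartheta\|^2$, and let $n\to\infty$ and $\beta\downarrow0$ in any manner. Under label smoothing with any $\alpha\in(0,1)$, the test error tends to $0$. Under $\mathrm{Beta}(a,a)$ Mixup with any $a>0$, it tends to $1$.

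A network can meet the label smoothing targets cheaply by saturating $x_H$. The Mixup targets require it to recover $\lambda$, and only $x_L$ permits that.

## 5 Conclusion

We found the optimal rates at which label smoothing and Mixup suppress high variance features in linear models. For Mixup the effect extends to nonlinear models, with an exponent set by the behavior of the mixing distribution near its endpoints. Our results concern approximate global minimizers and do not address training dynamics. We do not know whether (3.3) holds for $k\ge3$, or how far conditional independence can be relaxed in Section 3.2.

## A Omitted Proofs

Constants may change from line to line. Write $\hat S=U(Z_L)$. Since $U$ is affine, convexity gives $\mathbb E\|\hat S-S\|^2\le\varepsilon^2$.

Let $h(x)=x^2/(1+|x|)$. This function is even, convex and increasing in $|x|$. Moreover, $h(x)\le t$ implies $|x|\le\sqrt t+t$. Finally, let $\Phi(f)=\log\sum_ie^{f_i}$.

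### A.1 Helper Lemmas

The first lemma uses the self-concordance of the logistic loss, as in Bach (2010).

**Lemma A.1.** Let $p$ be a probability vector, let $f,r\in\mathbb R^k$, and let $i\ne j$. Then
$$\mathrm{KL}(p\|\operatorname{sm}f)\ge\tfrac12p_ip_j\,h\big(f_i-f_j-\log(p_i/p_j)\big)\quad\text{if }p_i,p_j>0,\tag{A.1}$$
$$\mathrm{KL}(p\|\operatorname{sm}(f+r))=\mathrm{KL}(p\|\operatorname{sm}f)+\langle\operatorname{sm}f-p,r\rangle+\mathrm{KL}(\operatorname{sm}f\|\operatorname{sm}(f+r)),\tag{A.2}$$
$$\sqrt{\mathrm{KL}(p\|\operatorname{sm}(f+r))}\le\sqrt{\mathrm{KL}(p\|\operatorname{sm}f)}+\|r\|.\tag{A.3}$$

*Proof.* Put $t=\log(p_i/p_j)$ and $x=f_i-f_j-t$. By the chain rule, the left side of (A.1) is at least $p_i+p_j$ times the divergence between Bernoulli laws with means $\sigma(t)$ and $\sigma(t+x)$. We have $\sigma'(t+y)\ge\sigma'(t)e^{-|y|}$, so Taylor's formula bounds that divergence below by
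$$\sigma'(t)\big(|x|-1+e^{-|x|}\big)\ge\sigma'(t)\frac{x^2}{2+|x|}\ge\tfrac12\sigma'(t)h(x).$$
Also $(p_i+p_j)\sigma'(t)=p_ip_j/(p_i+p_j)\ge p_ip_j$. This proves (A.1).

Identity (A.2) follows by expanding both sides in terms of $\Phi$. Its last term is at most $\|r\|^2/2$, because $\nabla^2\Phi\preceq I$. By Pinsker's inequality, its middle term is at most $\sqrt{2\mathrm{KL}(p\|\operatorname{sm}f)}\,\|r\|$. This gives (A.3). ∎

**Lemma A.2.** There is a probability vector $P$, a function of $S$ determined by the augmentation and the class probabilities, with the following properties.

1. $\mathbb E[(P-Q)S^\top]=0$.
2. For all $i\ne j$ there is an event $E_{ij}$, determined by $T$ and of probability at least $c$, on which $Y_1=i$, $\lambda\ge\frac12$ and $P_i,P_j\ge c$.
3. Some $k\times k$ matrix $A$ satisfies $\mathbf 1^\top A=0$, $\|A\|\le C\Lambda$ and $\mathbb E\,\mathrm{KL}(P\|\operatorname{sm}(AS))\le C\varepsilon^2$. For balanced classes, also $A\mathbf 1=0$.

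In the regular case, $P=\operatorname{sm}(AS)$ for a fixed $A$ whose columns are not all equal. In the midpoint case, $P=S$.

*Proof.* *Regular case.* Consider the convex function
$$\Psi(A)=\mathbb E[\Phi(AS)-\langle Q,AS\rangle]\ \ge\ N(A):=\mathbb E\big[\max_l(AS)_l-\langle Q,AS\rangle\big]\ge0.$$
Suppose $N(A)=0$. Then, almost surely, $AS$ is maximal on every coordinate in the support of $Q$. We claim that each column of $A$ is a multiple of $\mathbf 1$.

If $\alpha>0$, this follows from the events $S=e_i$. Otherwise, for $i\ne j$, the affine function $\lambda\mapsto(e_i-e_j)^\top A(\lambda e_i+(1-\lambda)e_j)$ vanishes at two distinct points $\lambda_0$ and $1-\lambda_0$. It therefore vanishes at $\lambda=1$, so $A_{ii}=A_{ji}$, as claimed.

By homogeneity and compactness, $N(A)\ge c\|A\|$ on the subspace $\mathbf 1^\top A=0$. Hence $\Psi$ has a minimizer $A$ on that subspace. It is a global minimizer, because adding a multiple of $\mathbf 1$ to a column does not change $\Psi$. For balanced classes, we average $A$ over permutations of the classes, which makes it a multiple of $I-\mathbf 1\mathbf 1^\top/k$.

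Put $P=\operatorname{sm}(AS)$. Property 1 is the equation $\nabla\Psi(A)=0$. Property 2 holds with $E_{ij}=\{Y_1=i,\lambda\ge\frac12\}$, and property 3 is immediate. If the columns of $A$ were all equal, $P$ would be constant. Property 1 would then give $P=\mathbb EQ$ and $(1-\alpha)\operatorname{Cov}(S)=0$, which is false.

*Midpoint case.* Take $P=Q=S$ and $E_{ij}=\{T=(i,j,\frac12)\}$. Let $A=t(I-\mathbf 1\mathbf 1^\top/k)$ with $t=4\log(1/\varepsilon)$. The divergence in property 3 equals $\log(1+(k-1)e^{-t})$ at a vertex of the simplex and $\log(1+\frac{k-2}2e^{-t/2})$ at a midpoint. Both are at most $k\varepsilon^2$. ∎

**Lemma A.3.** Suppose each $\nu_i$ has a density $p_i$ of bounded variation. Then the total variation bound in Assumption 3.5 holds with
$$K=|H|+\max_{i,j}\mathbb E\int\|x-X_H^{(j)}\|\,|\nabla p_i|(dx),$$
provided this quantity is finite.

*Proof.* Since $\nu_{ij}^\lambda=\nu_{ji}^{1-\lambda}$, it suffices to treat $\lambda,\lambda'\ge\frac12$. Given the second endpoint $x'$, the mixture has density $\lambda^{-|H|}p_i(x'+(z-x')/\lambda)$. For smooth $p_i$, the $\lambda$-derivative of this density has $L^1$ norm at most $\lambda^{-1}\big(|H|+\int\|x-x'\|\,|\nabla p_i|(dx)\big)$. Integrate in $\lambda$, average over $x'$, and divide by two. The general case follows by mollification. ∎

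**Lemma A.4.** In the setting of Section 3.2, let Assumption 3.5 hold. Fix $i\ne j$ and $\eta\in(0,\frac12)$. For a measurable real function $v$, put
$$\operatorname{dev}(\lambda)=\inf_t\int|v-t|\,d\nu_{ij}^\lambda,\qquad G(v)=\mathbb E\big[\lambda(1-\lambda)\,h(\operatorname{dev}(\lambda))\big].$$
Then some interval of radius $C_a(K/\eta)^{2+a}\big(\sqrt{G(v)}+G(v)\big)$ contains $v$ with probability at least $1-\eta/2$ under each of $\nu_i$ and $\nu_j$.

*Proof.* Assume $G=G(v)<\infty$ and let $n=\lceil8K/\eta\rceil$. For $1\le l\le n-2$, the interval $[l/n,(l+1)/n]$ has mass at least $c_an^{-1-a}$ under $\lambda(1-\lambda)\,d\mathcal D_\lambda$. It therefore contains a point $\lambda_l$ with
$$\operatorname{dev}(\lambda_l)\le r:=C_an^{1+a}(\sqrt G+G).$$
Let $t_l$ be a median of $v$ under $\nu_{ij}^{\lambda_l}$.

Consecutive laws are within $2K/n\le\eta/4$ in total variation, so they share mass at least $1/2$. Integrating $|t_l-t_{l+1}|\le|v-t_l|+|v-t_{l+1}|$ over the shared part gives $|t_l-t_{l+1}|\le4r$. Hence $|t_1-t_{n-2}|\le4nr$.

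By Markov's inequality, $\nu_{ij}^{\lambda_l}(|v-t_l|>4r/\eta)\le\eta/4$. The first and last laws are within $\eta/4$ of $\nu_j$ and $\nu_i$, respectively. So the interval with center $t_1$ and radius $4nr+4r/\eta\le8nr$ has the required property. ∎

### A.2 Proofs for Section 3.1

**Proof of Theorem 3.3.** Take $P$, $A$ and $E_{ij}$ from Lemma A.2. For a random logit vector $V$, write $\mathcal E(V)=\mathbb E\,\mathrm{KL}(P\|\operatorname{sm}V)$.

If $V=WZ+b$, then $\mathbb E[V\mid T]$ is a linear function of $S$. Property 1 gives $\mathbb E\langle P-Q,V\rangle=0$. So, on linear models, $\ell$ and $\mathcal E$ differ by a constant. By (A.3) and Minkowski's inequality,
$$\sqrt{\mathcal E(V+r)}\le\sqrt{\mathcal E(V)}+(\mathbb E\|r\|^2)^{1/2}.\tag{A.4}$$

From now on, $V$ denotes the logits of the $\delta$-minimizer. The linear model with logits $A\hat S$ has $\sqrt{\mathcal E(A\hat S)}\le C\Lambda\varepsilon$, by (A.4) and property 3. Therefore
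$$\sqrt{\mathcal E(V)}\le\gamma:=C\Lambda\varepsilon+\sqrt\delta,\qquad\gamma\le C.\tag{A.5}$$

*The general bound.* Fix $i\ne j$ and put $w=W^\top(e_i-e_j)$. By (A.1),
$$\mathcal E(V)\ge c\,\mathbb E\big[1_{E_{ij}}\,h(V_i-V_j-\log(P_i/P_j))\big].\tag{A.6}$$
Given $(T,X_2)$, the argument of $h$ is $\lambda w^\top X_1$ plus a constant. Jensen's inequality gives $\mathcal E(V)\ge c\,h(m_i(w_H)/2)$, so $m_i(w_H)\le C\gamma$. Exchanging $i$ and $j$ gives $m_j(w_H)\le C\gamma$. Hence $\|w_H\|\le C\gamma/m$. The rows of $W_H$ sum to zero, so bounding their pairwise differences proves (3.1).

*The bound under conditional independence.* Let $\xi=Z_H-\mathbb E[Z_H\mid T]$, $\bar V=V-W_H\xi$ and $\bar P=\operatorname{sm}\bar V$. Both $P$ and $\bar P$ are functions of $(T,Z_L)$, and $\mathbb E[\xi\mid T,Z_L]=0$. So (A.2) gives
$$J:=\mathcal E(V)-\mathcal E(\bar V)=\mathbb E\,\mathrm{KL}\big(\bar P\,\|\operatorname{sm}(\bar V+W_H\xi)\big)\ge0 .$$
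In particular, both $J$ and $\mathcal E(\bar V)$ are at most $\gamma^2\le C$. We bound $J$ from both sides in terms of $x=\|W_H\|$.

For the lower bound, note that on $E_{ij}$ we have $\mathrm{KL}(P\|\bar P)\ge c\log\frac1{\bar P_i\bar P_j}-\log k$. Thus $\mathbb E[\log\frac1{\bar P_i\bar P_j}\mid E_{ij}]\le C$, and Jensen's inequality gives $\mathbb E[1_{E_{ij}}\bar P_i\bar P_j]\ge c$. On $E_{ij}$, the conditional law of $X_{1,H}$ given $(T,Z_L,X_2)$ is that of $X_H^{(i)}$. Hence (A.1) and Jensen's inequality yield
$$J\ge\tfrac12\mathbb E\big[1_{E_{ij}}\bar P_i\bar P_j\,h(w_H^\top\xi)\big]\ge c\,h(m_i(w_H)/2).$$
Arguing as for (3.1), we obtain $m^2x^2\le CJ$.

For the upper bound, let $M$ have columns $\mathbb EX_H^{(y)}-\mathbb EX_H$, so that $\|M\|\le\sqrt kR$. The logits
$$V'=\bar V+W_HM(\hat S-S)=W_LZ_L+b+W_H(\mathbb EX_H+M\hat S)$$
come from a linear model. Thus $\mathcal E(V)\le\mathcal E(V')+\delta$. Applying (A.4) to $V'$ and $\bar V$, and then using the lower bound, gives
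$$m^2x^2\le C_1\big(\gamma R\varepsilon x+R^2\varepsilon^2x^2+\delta\big).$$

If $C_1R^2\varepsilon^2\le m^2/2$, this implies $x\le C(\gamma R\varepsilon/m^2+\sqrt\delta/m)$. Since $R\varepsilon/m\le C$ in this case, (3.2) follows. Otherwise $R\varepsilon/m\ge c$, and (3.2) follows from (3.1).

*Models without an intercept.* Suppose the classes are balanced and $\mathbb EX=0$. Take $U$ to be the least squares predictor, whose intercept is $\mathbf 1/k$. Since $A\mathbf 1=0$ and $M\mathbf 1=0$, neither $A\hat S$ nor $V'$ has an intercept when $b=0$. The proof therefore applies unchanged. ∎

**Proof of Proposition 3.4.** All three examples have nonsingular class-conditional covariances. The loss is then strictly convex in the normalized parameters, and (A.6) shows that it is coercive. So it has a unique minimizer. We use two facts about this minimizer.

First, suppose an invertible linear change of coordinates produces a centered block that is independent of the label and the other coordinates taken together. Deleting the weights of this block cannot increase the loss, by Jensen's inequality. By uniqueness, the block has weight zero.

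Second, let $\mu_y=\mathbb EX^{(y)}$. For small $\varepsilon$,
$$\max_{i,j}\|W(\mu_i-\mu_j)\|\ge c\Lambda.\tag{A.7}$$
To see this, apply (A.5) and Jensen's inequality on the event $Y_1=Y_2=y$. This gives $\mathrm{KL}(P\|\operatorname{sm}(W\mu_y+b))\le C\Lambda^2\varepsilon^2$ on that event.

- In the regular case, $W\mu_y+b\to Ae_y$ as $\varepsilon\to0$, and the columns of $A$ are not all equal.
- In the midpoint case, $P=e_y$. So coordinate $y$ of $W\mu_y+b$ exceeds every other coordinate by at least $\log(1/\varepsilon)$.

Both cases give (A.7).

Now let $\bar e=e_Y-\mathbb Ee_Y$ and $\tau=\varepsilon/\sqrt{2k}$. Let $\zeta,\zeta',\zeta''$ be independent of each other and of $Y$. They are uniform on $\{\pm1\}^k$ in examples 1 and 3, and standard Gaussian in example 2. Assumption 3.1 is immediate in each case.

1. Take $X_L=\bar e+\tau(\zeta+\zeta')$ and $X_H=\zeta$. Restricting to the event $\zeta'=-\zeta$ gives $m_y(v)\ge2^{-k}\mathbb E|v^\top\zeta|\ge2^{-k}\|v\|_\infty$. In the coordinates $(X_L-\tau X_H,\,X_H)$, the second block has weight zero. So $W_H=-\tau W_L$, and (A.7) gives the claim.

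2. Take $X_L=\bar e+\tau\zeta$ and $X_H=r\bar e+\zeta'$, where $r\asymp R$ gives the prescribed $R$. Then $m_y(v)=\sqrt{2/\pi}\,\|v\|$. The centered block $X_H-rX_L$ is independent of $(Y,\,X_L+r\tau^2X_H)$, so $W_H=r\tau^2W_L$. Finally, $W(\mu_i-\mu_j)=(1+r^2\tau^2)W_L(e_i-e_j)$ and $r\tau\le C$, so (A.7) gives the claim.

3. Take $X_L=(\bar e+\tau\zeta,\ \tau\zeta')$ and $X_H=\bar e+\zeta'+\tau\zeta''$. In the coordinates $(\bar e+\tau\zeta,\ \bar e+\tau\zeta'',\ \zeta')$, the first two blocks have equal weights, by symmetry and uniqueness. This common weight is $W_H$. So $W(\mu_i-\mu_j)=2W_H(e_i-e_j)$, and (A.7) gives the claim.

For two balanced classes, each example is invariant under negating $X$ and exchanging the labels. Its minimizer then has $b=0$, so the examples also apply to models without an intercept. ∎

### A.3 Proofs for Section 3.2

Throughout this subsection, $\tau=\varepsilon^{2/(2+a)}$, so that $\varepsilon^2/\tau=\tau^{1+a}=\varepsilon^\theta$. We use the bound $\Pr(\min(\lambda,1-\lambda)\le t)\le Ct^a$. We prove Theorem 3.8 first.

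**Proof of Theorem 3.8.** Let $g_*(Z)=\mathbb E[S\mid Z]$. Then $\ell(g)-\ell(g_*)=\mathbb E\,\mathrm{KL}(g_*\|g)$, so $\mathbb E\|g-g_*\|_1\le\sqrt{2\delta}$ by Pinsker's inequality. For the first claim, it suffices to show that
$$\kappa:=\mathbb E\|g_*(Z)-\bar g(Z_L)\|_1\le C(K\varepsilon^2+\varepsilon^\theta).\tag{A.8}$$

Let $\phi$ be the coordinatewise sign of $g_*-\bar g$. Write $\nu_T$ for the law of $Z_H$ given $T$, and put $\phi_T=\int\phi(Z_L,\cdot)\,d\nu_T$. Let $T'$ be a conditionally independent copy of $T$ given $Z_L$, with mixed label $S'$, and put $D=\|S-S'\|_1$. Since $Z_L$ and $Z_H$ are independent given $T$,
$$\kappa=\mathbb E\langle S-\bar g(Z_L),\phi_T\rangle=\tfrac12\mathbb E\langle S-S',\phi_T-\phi_{T'}\rangle\le\mathbb E\big[D\cdot\mathrm{TV}(\nu_T,\nu_{T'})\big].$$
Conditional expectation minimizes squared error, so $\mathbb ED^2\le2k\,\mathbb E\|S-\bar g(Z_L)\|^2\le2k\varepsilon^2$.

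Suppose first that $T$ and $T'$ each mix two distinct classes. Then $\mathrm{TV}(\nu_T,\nu_{T'})\le KD$, by the following case analysis.

- If they mix the same pair of classes, this is Assumption 3.5.
- If they mix $\{i,j\}$ and $\{i,l\}$ with $j\neq l$, passing through $\nu_i$ gives the bound $K(S_j+S'_l)\le KD$.
- If the pairs are disjoint, then $D=2$.

These outcomes contribute at most $2kK\varepsilon^2$.

In the remaining outcomes, $S$ or $S'$ is a vertex of the simplex. Those with $D>\tau$ contribute at most $\mathbb ED^2/\tau\le2k\varepsilon^\theta$. If $0<D\le\tau$, then the other label comes from a mixing weight within $\tau$ of $0$ or $1$. These outcomes contribute at most $C\tau^{1+a}$. This proves (A.8).

For the second claim, take $\lambda\in[\frac14,\frac12]$ and $\lambda'=\lambda+\frac1{4K}$. The laws $\nu_{12}^\lambda$ and $\nu_{12}^{\lambda'}$ share mass at least $3/4$, so
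$$\int|\tilde g^1-\lambda|\,d\nu_{12}^\lambda+\int|\tilde g^1-\lambda'|\,d\nu_{12}^{\lambda'}\ge\frac3{16K}.$$
The Beta density is bounded below on $[\frac14,\frac34]$, so integrating in $\lambda$ gives $\mathbb E\|S-\tilde g(Z_H)\|_1\ge c/K$. Since $\mathbb E\|S-g_*(Z)\|_1\le\sqrt k\,\varepsilon$, the triangle inequality completes the proof. ∎

**Proof of Theorem 3.7.** *Any number of classes.* Let $\Delta(g)=\mathbb E\,\mathrm{KL}(S\|g(Z))$, which differs from $\ell(g)$ by a constant. Apply (A.1) on the event $(Y_1,Y_2)=(i,j)$, and then apply Jensen's inequality given $(T,Z_L)$. This gives $\Delta(g)\ge\frac12\pi_i\pi_jG(v_{ij})$. By Lemma A.4, every two-branch model satisfies
$$I_\eta(g)\le C\big(\sqrt{\Delta(g)}+\Delta(g)\big).\tag{A.9}$$

We now construct a model with small $\Delta$. Set $q_i=\hat S_i$ if $\hat S_i>\tau$, and $q_i=\tau^{1+a}$ otherwise. Let $g_0=q/\sum_iq_i$, which is a two-branch model with $f_H=0$. Since $\log t\le t-1$,
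$$\mathrm{KL}(S\|g_0)\le\sum_i\big(S_i\log(S_i/q_i)-S_i+q_i\big).$$
A term with $\hat S_i>\tau$ is at most $(S_i-\hat S_i)^2/\tau$. A term with $\hat S_i\le\tau$ is at most $(1+a)S_i\log(1/\tau)+\tau^{1+a}$, and for such a term
$$S_i\le2\tau\,1\{0<S_i\le2\tau\}+2(S_i-\hat S_i)^2/\tau.$$
Taking expectations gives $\Delta(g_0)\le C\varepsilon^\theta\log(1/\varepsilon)$. Since $\Delta(g)\le\Delta(g_0)+\delta$, (A.9) proves (3.4).

*Two classes: an optimality condition.* Write $s=S_1$, $\bar s=\mathbb E[s\mid Z_L]$ and $g^1=\sigma(u(Z_L)+v(Z_H))$. Define
$$\Gamma(\phi)=\mathbb E[(s-\bar s)\phi(Z_H)],\qquad\chi=\sigma^{-1}(\bar s)-u(Z_L)\in[-\infty,\infty].$$
Then $|\Gamma(\phi)|\le\kappa\|\phi\|_\infty$, and $g^1-\bar s$ has the sign of $v-\chi$.

Let $D=\phi(Z_H)+\phi'(Z_L)$, with both summands bounded. Subtracting $tD$ from the logit gives another two-branch model. Since $\sigma'\le\frac14$,
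$$-\delta\le-t\,\mathbb E[(g^1-s)D]+t^2\|D\|_\infty^2/8\quad\text{for all }t\in\mathbb R.$$
Optimizing over $t$ and using $\mathbb E[(s-\bar s)\phi'(Z_L)]=0$, we get
$$\big|\mathbb E[(g^1-\bar s)D]-\Gamma(\phi)\big|\le\|D\|_\infty\sqrt\delta.\tag{A.10}$$

*Two classes: clipping.* Move a constant between $u$ and $v$ so that $0$ is a median of $v$ under $\nu_1$. For $B\in(0,1]$, let $\psi$ be the projection onto $[-B,B]$, and take $D=\psi(v)-\psi(\chi)$.

The value $D$ lies between $0$ and $v-\chi$, and $|D|\le2B\le2$. Using $\sigma'(t+y)\ge\sigma'(t)e^{-|y|}$ again, we get
$$(g^1-\bar s)D\ge e^{-2}\,\bar s(1-\bar s)D^2.$$
This also holds when $\bar s\in\{0,1\}$, since the left side is nonnegative.

Next, $\mathbb E|s(1-s)-\bar s(1-\bar s)|\le\mathbb E|s-\bar s|\le\varepsilon$. Conditioning on $(T,Z_L)$ and then applying (A.10) yields
$$\pi_1\pi_2\,G(\psi\circ v)\le\mathbb E[s(1-s)D^2]\le e^2B(\kappa+2\sqrt\delta)+4B^2\varepsilon.$$

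Put $\omega=\varepsilon^\theta+\sqrt\delta$ and $B=M_0\omega$, where $M_0\ge1$. As long as $B\le1$, (A.8) gives $G(\psi\circ v)\le CB^2(1/M_0+\varepsilon)$. Lemma A.4 then provides an interval for $\psi\circ v$ of radius at most $C_2B\sqrt{1/M_0+\varepsilon}$, where $C_2$ does not depend on $M_0$. Choose $M_0$ large, and then $\omega_0\le1/M_0$ small, so that this radius is at most $B/4$ whenever $\omega\le\omega_0$.

Suppose $\omega\le\omega_0$. The interval has $\nu_1$-probability greater than $1/2$, so it contains the median $0$. It therefore lies in $[-B/2,B/2]$, where clipping has no effect. Hence $|v|\le B/2$ with probability at least $1-\eta/2$ under each class, and $I_\eta(g)\le M_0\omega$.

If $\omega>\omega_0$, then (3.4) gives $I_\eta(g)\le C\le C\omega/\omega_0$. This proves (3.3). ∎

**Proof of Proposition 3.9.** In class 1, let $X_L=1$ and let $X_H$ be uniform on $[2,3]$. In class 2, let $X_H$ be uniform on $[0,1]$. Independently, let $X_L=\tau$ with probability $\tau^a$, and $X_L=0$ otherwise.

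The map $U(x)=(x,1-x)$ has error $\tau^{2+a}=\varepsilon^2$, and Lemma A.3 gives an absolute $K$. We keep the notation $s,\bar s,\Gamma,\chi$ from the last proof, and write $\nu\phi$ for $\int\phi\,d\nu$.

*Computing $\Gamma$.* Let $0\le\phi\le1$. We split $\Gamma(\phi)=\mathbb E\operatorname{Cov}(s,\phi(Z_H)\mid Z_L)$ according to the value of $Z_L$.

At the atoms $0$, $\tau$ and $1$, the label $s$ is determined, so these contribute nothing. On $(\tau,1)$ only cross-class mixtures occur. As in the proof of (A.8), these contribute $O(\varepsilon^2)=O(\tau\varepsilon^\theta)$.

A value $z\in(0,\tau)$ arises in two ways. Let $b_a$ denote the Beta density.

- From the endpoints $\{0,1\}$, with density $q_1(z)=\frac12(1-\tau^a)b_a(z)$. Then $s=z$ and $Z_H\sim\nu_{12}^z$.
- From the endpoints $\{0,\tau\}$, with density $q_2(z)=\frac12(1-\tau^a)\tau^{a-1}b_a(z/\tau)$. Then $s=0$ and $Z_H\sim\nu_{22}^{z/\tau}$.

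Let $\varrho(z)=zq_1q_2/(q_1+q_2)$. For small $\tau$, we have $\varrho\le C\tau^a$ on $(0,\tau)$ and $\varrho\ge c\tau^a$ on $(\tau/3,2\tau/3)$. Since $\mathrm{TV}(\nu_{12}^z,\nu_2)\le K\tau$,
$$\Gamma(\phi)=\int_0^\tau\varrho(z)\big(\nu_2\phi-\nu_{22}^{z/\tau}\phi\big)\,dz+O(\tau\varepsilon^\theta).$$

The law $\nu_{22}^\lambda$ is supported on $[0,1]$ and has density at most $2$, so $\nu_{22}^\lambda\le2\nu_2$. For $\phi_0(x)=\min\{(x-\frac12)^2,1\}$, we have $\nu_2\phi_0-\nu_{22}^\lambda\phi_0=\lambda(1-\lambda)/6$. For small $\varepsilon$, it follows that
$$\Gamma(\phi_0)\ge c_1\varepsilon^\theta,\qquad|\Gamma(\phi)|\le C\varepsilon^\theta(\nu_2\phi+\tau),\tag{A.11}$$
with constants depending only on $a$.

*Part 1.* For every integrable function $\tilde s$ of $Z_L$,
$$\Gamma(\phi_0)=\mathbb E\big[(g_*^1-\tilde s)(\phi_0(Z_H)-\mathbb E[\phi_0(Z_H)\mid Z_L])\big]\le\mathbb E|g_*^1-\tilde s|.$$
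The claim follows from (A.11).

*Part 2.* Let $B=I_\eta(g)$. By Fubini's theorem, we can move a constant between $u$ and $v$ so that $\Omega=\{|v|\le B\}$ has $\nu_2(\Omega)\ge1-\eta$. Consider
$$D_+=1\{v>B\}-1\{\chi>B\},\qquad D_-=1\{\chi<-B\}-1\{v<-B\}.$$
Both products $(g^1-\bar s)D_\pm$ are nonnegative. By (A.10) and (A.11), each has expectation at most $C\varepsilon^\theta(\eta+\tau)+\sqrt\delta$.

Suppose $Z_H\in\Omega$. If $|\chi|>B$, then one of $|D_\pm|$ equals $1$. Otherwise $|g^1-\bar s|\le|v-\chi|/4\le B/2$. Hence
$$\mathbb E\big[|g^1-\bar s|\,1_\Omega(Z_H)\big]\le C\varepsilon^\theta(\eta+\tau)+2\sqrt\delta+B/2.$$

On the other hand, (A.11) gives $\Gamma(\phi_01_\Omega)\ge c_1\varepsilon^\theta-C\varepsilon^\theta(\eta+\tau)$. Applying (A.10) with $D=\phi_01_\Omega$, we conclude that
$$B/2\ge c_1\varepsilon^\theta-C\varepsilon^\theta(\eta+\tau)-3\sqrt\delta.$$
This proves the claim once $\eta$, $\varepsilon$ and $\sqrt\delta/\varepsilon^\theta$ are small enough. ∎

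### A.4 Proofs for Section 4

**Proof of Proposition 4.1.** Minimizers exist because the objective is continuous and coercive.

*Label smoothing.* Let $t=\log((2-\alpha)/\alpha)>0$. The loss attains its minimum over all functions exactly when $YF(X)=t$ almost surely. The network
$$t\big[(x_H)_+-(x_H-1)_+-(-x_H)_++(-x_H-1)_+\big]$$
achieves this. Balancing the two layers in each neuron represents it with squared parameter norm $(4+4\sqrt2)t$.

So, for $n\ge4$, every regularized minimizer has $\|\vartheta\|^2\le(4+4\sqrt2)t$ and excess loss $O(\beta)$. By (A.1), $YF_\vartheta(X)\to t$ in probability. Reversing the sign of $x_L$ changes the logit by at most
$$\tfrac15\sum_l|a_lw_l|\le\tfrac1{10}\|\vartheta\|^2<0.97\,t.$$
Hence the test error tends to $0$.

*Mixup.* The weight of class $+1$ in the mixed label is $s=(1+10Z_L)/2$. For $r\in(0,\frac12)$, the logit $\sigma^{-1}(r+(1-2r)s)$ has $\Delta\le-\log(1-2r)$. On $[-\frac1{10},\frac1{10}]$, this logit is a uniform limit of ReLU networks in $x_L$. Any fixed such network is available for large $n$, and its penalty vanishes as $\beta\to0$. The regularized minimizers therefore satisfy $\Delta\to0$.

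Assumption 3.5 holds by Lemma A.3. So (A.9) gives, for $y=\pm1$,
$$F_\vartheta\big(\tfrac y{10},X_H^{(y)}\big)-F_\vartheta\big(\tfrac y{10},X_H^{(-y)}\big)\to0\quad\text{in probability}.\tag{A.12}$$

Fix $\eta>0$ and condition on the event $\{Y_1=Y_2=y,\ \lambda\ge1-\eta\}$, which has positive probability. Since $\Delta\to0$, the conditional probability that $yF_\vartheta(Z)\le1$ tends to $0$. On this event $Z_L=y/10$, and the law of $Z_H$ is within $K\eta$ of $\nu_y$ in total variation. As $\eta$ is arbitrary,
$$\Pr\big(yF_\vartheta(\tfrac y{10},X_H^{(y)})\le1\big)\to0.$$
By (A.12), the test point $(\frac y{10},X_H^{(-y)})$ is assigned to class $y$ with probability tending to $1$. Its label is $-y$, so the test error tends to $1$. ∎
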